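# On the exact error of the Gauss–Legendre discretization of Chandrasekhar's equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the least positive solution $H$ of Chandrasekhar's equation for isotropic scattering, with any albedo in $(0,1]$, with the least positive solution of its $n$-node Gauss–Legendre discretization. For $n\ge4$, we prove that the uniform distance from $H$ to the polynomial $x_{\rm int}$ that interpolates the discrete solution is exactly $x_{\rm int}(0)-1$. For $n\ge2$, the Nyström extension of the discrete solution crosses $H$ exactly once on $(0,\infty)$. For a fixed albedo and $n\to\infty$, we obtain the sharp rates and their constants. Both approximations have uniform error of order $n^{-2}$, but the Nyström extension has error of order $n^{-6}$ at each fixed positive point.

*MSC:* 45G10, 65R20, 65D32, 85A25

*Keywords:* Chandrasekhar's equation, Gauss–Legendre quadrature, Existence ball, Wiener–Hopf factorization

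## 1. Introduction

A convergence theorem for an iterative process locates a solution of an integral equation in a ball of a function space, but the process is then run on a finite system. The distance between the solutions of these two problems has to be studied separately. A standard test problem is Chandrasekhar's equation [1],

$$x(s)=1+\frac{\varpi}{2}\,s\,x(s)\int_0^1\frac{x(t)}{s+t}\,dt,\qquad s\in[0,1],\tag{1}$$

with albedo $0<\varpi\le1$. The Gauss–Legendre formula on $[0,1]$, with nodes $t_1<\dots<t_n$ and weights $w_j$, turns it into

$$x_i=1+\frac{\varpi}{2}\,t_i\,x_i\sum_{j=1}^n\frac{w_jx_j}{t_i+t_j},\qquad i=1,\dots,n.\tag{2}$$

Let $H$ and $(x_j)$ be the least positive solutions of (1) and (2). Let $x_{\rm int}$ be the polynomial of degree less than $n$ with $x_{\rm int}(t_j)=x_j$.

For $\varpi=1/4$, Ezquerro, Hernández-Verón and Magreñán [2, Example 5] use the auxiliary point $1$ to locate a solution of (1) in $\overline{B(1,0.114254)}$. They then solve (2) for $n=8$ and see from a plot that $x_{\rm int}$ lies in this ball. This suggests the converse question: *what is the smallest ball centered at $x_{\rm int}$ that contains $H$?*

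System (2) corresponds to the method of discrete ordinates with the double-Gauss formula of Sykes [3]. Its solution by rational functions, and the factorization that solves (1), are classical [1,4]. For convergence theorems and upper error estimates for discrete ordinates, see [5,6]. Very accurate values of $H$, checked by numerical comparison, are given in [7,8]. We know of no earlier result that gives the exact norm, the sign or the asymptotic constants of the error of (2).

We answer the question with an identity. For every $n\ge4$ and $0<\varpi\le1$,

$$\|x_{\rm int}-H\|=x_{\rm int}(0)-1,$$

so the error is obtained from the computed solution alone. We also prove, for $n\ge2$, that the Nyström extension $H_n$ of $(x_j)$ lies below $H$ up to a point $s_n>t_1$ and above $H$ afterwards. Finally, we find the asymptotic behavior of the errors for fixed $\varpi$. The function $H$ has a singularity of type $t\log t$, for which the quadrature error has order $n^{-4}$ [9]. Nevertheless, $H_n(s)-H(s)$ has exact order $n^{-6}$ for every $s>0$.

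The technique is a Wiener–Hopf splitting of $H/H_n$, which expresses the error through two positive measures of equal mass. The positivity comes from the fact that Wiener–Hopf factors of this kind are complete Bernstein functions, an idea familiar from Rogers [10].

In what follows, $n\ge2$, $\|\cdot\|$ is the maximum norm on $[0,1]$, $P_n$ is the Legendre polynomial, and $f[a,b]$, $f[a,a,b]$ are divided differences.

## 2. Preliminary results

### 2.1. The two solutions

Let $\sigma$ be either Lebesgue measure on $[0,1]$ or $\sigma_n=\sum_jw_j\delta_{t_j}$, and put

$$T_\sigma(s)=1-\varpi\int\frac{s^2}{s^2-t^2}\,d\sigma(t).$$

We first collect some essentially classical facts, with a proof that covers both measures.

**Lemma 1.** *Equation (1), with $d\sigma$ in place of $dt$, has a least positive solution $x$, which is extended by*

$$\frac1{x(s)}=1-\frac\varpi2\int\frac{s\,x(t)}{s+t}\,d\sigma(t)=\sqrt{1-\varpi}+\frac\varpi2\int\frac{t\,x(t)}{s+t}\,d\sigma(t).\tag{3}$$

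*Moreover:*

(a) *$x(s)x(-s)T_\sigma(s)=1$ for nonreal $s$.*

(b) *$x(s)=1+cs+\int\frac{s}{s+\nu}\,d\mu_\sigma(\nu)$, where $\mu_\sigma$ is a finite positive measure on $(0,\infty)$ with bounded support, $c=0$ if $\varpi<1$, and $c=\sqrt3$ if $\varpi=1$.*

(c) *$x(s)\le 2/\sqrt3+2s<1.155+2s$ for $s\ge0$.*

**Proof.** The successive approximations starting at $1$ increase and lie below every positive solution. By symmetrization, their integrals satisfy $a_{k+1}=1+\varpi a_k^2/4$. Hence their limit satisfies $\frac\varpi2\int x\,d\sigma=1-\sqrt{1-\varpi}$. In particular,

$$K(s)=\frac\varpi2\int\frac{s\,x(t)}{s+t}\,d\sigma(t)<1\qquad(s\ge0).$$

So the limit is finite and (3) holds.

From $\frac{s^2}{(s+t)(s-u)}=\frac t{t+u}\frac s{s+t}+\frac u{t+u}\frac s{s-u}$ and $xK=x-1$, we obtain

$$K(s)K(-s)=\frac\varpi2\int(x(t)-1)\Big(\frac s{s+t}+\frac s{s-t}\Big)d\sigma(t)=K(s)+K(-s)+T_\sigma(s)-1,$$

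which is (a).

By (3), $1/x$ is a nonzero Stieltjes function. The reciprocal of such a function is a complete Bernstein function, that is, it has the form $x(0+)+cs+\int\frac s{s+\nu}d\mu_\sigma$ with $c\ge0$, $\mu_\sigma\ge0$ and $\int(1+\nu)^{-1}d\mu_\sigma<\infty$ [11, Theorems 6.2 and 7.3]. The support is bounded because $1/x$ is analytic at infinity. The value of $c$ follows from $|x(iy)|^2=1/T_\sigma(iy)$ and $\int t^2d\sigma=1/3$.

Finally, the Cauchy–Schwarz inequality gives

$$T_\sigma(iy)\ge\int\frac{t^2}{t^2+y^2}\,d\sigma(t)\ge\frac1{4(y^2+1/3)}.$$

Item (c) follows from the maximum principle for $x(s)/(2s+2/\sqrt3)$ in the right half-plane. ■

We write $H,T,\mu$ in the continuous case and $H_n,T_n,\mu_n$ in the discrete case, so that $H_n(t_j)=x_j$. Both $H$ and $H_n$ are increasing and concave on $[0,\infty)$ and have real part at least $1$ in the right half-plane. Their quotient tends to $1$ at infinity.

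By (3), $H_n(-s)\ge0$ on $[0,t_1]$ and $\mu_n=\sum_km_k\delta_{\nu_k}$. Here $t_k<\nu_k<t_{k+1}$ for $k<n$, and there is a further atom $\nu_n>t_n$ if $\varpi<1$. Taking residues and boundary values in item (a), we have $T_n(\nu_k)=0$ and

$$m_k=\frac1{H_n(\nu_k)\,\nu_kT_n'(\nu_k)},\qquad \frac{d\mu}{d\nu}=\frac{\varpi}{2H(\nu)\,|T(\nu+i0)|^2}\quad(0<\nu<1).\tag{4}$$

The last density is positive and tends to $\varpi/2$ as $\nu\to0$.

### 2.2. The remainder of the quadrature formula

We define

$$L(s)=\prod_{j=1}^n\Big(1+\frac s{t_j}\Big)=P_n(1+2s),\qquad r(s)=\int_0^1\frac{dt}{s+t}-\sum_{j=1}^n\frac{w_j}{s+t_j}.$$

The function $r'$ is rational with denominator $s(1+s)L(s)^2$ and has residue $-1$ at $0$. It is $O(s^{-2n-2})$ at infinity, since the formula has degree $2n-1$. This gives the known expressions

$$r(s)=\int_s^\infty\frac{dz}{z(1+z)L(z)^2},\qquad w_j=\frac1{t_j(1-t_j)L'(-t_j)^2}.\tag{5}$$

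Let $\tau_i$ run through the list $t_2,t_2,\dots,t_n,t_n,1$, and put $R(s)=\prod_i(1+s/\tau_i)$. Then $(1+s)L(s)^2=(1+s/t_1)^2R(s)$. We also set

$$\beta(s)=-\frac{sr'(s)}{r(s)},\qquad S(s)=-\frac{sr''(s)}{r'(s)}=1+\frac{2s}{s+t_1}+\sum_i\frac s{s+\tau_i}.$$

**Lemma 2.** *The following items hold.*

(a) *$t_2\ge3t_1$ and $9/4\le w_1/t_1\le e$.*

(b) *$R(yt_1)\ge(1+y/3)^2$ for $y\ge0$, and $R(yt_1)\le(w_1/t_1)^y$ for $y\ge1$.*

(c) *For $s\ge t_1$, we have $S(s)\ge1+\frac{3s}{s+t_1}\ge\frac52$ and $\frac{15}8\le\frac34S(s)\le\beta(s)\le S(s)$.*

**Proof.** Put $b_i=t_1/(\tau_i-t_1)$. The principal part of $r'$ at $-t_1$ is $w_1(s+t_1)^{-2}$. Comparing it with (5), we find

$$\sum_ib_i=1,\qquad w_1=t_1\prod_i(1+b_i).$$

The first identity is Stieltjes' equilibrium relation. The largest $b_i$ occurs twice, so all $b_i\le1/2$, and $t_2\ge3t_1$. Now $R(yt_1)=\prod_i\big(1+\frac{yb_i}{1+b_i}\big)$. The rest of (a) and (b) follows from these inequalities for $0\le b\le1/2$:

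$$(3/2)^{2b}\le1+b\le e^b,\qquad (1+y/3)^{2b}\le1+\frac{yb}{1+b},\qquad 1+yb\le(1+b)^y\quad(y\ge1).$$

For (c), put $a=s/(s+t_1)\ge1/2$ and $a_i=s/(s+\tau_i)$. Then

$$\frac{a_i}a\ge\frac{2t_1}{t_1+\tau_i}=\frac{2b_i}{1+2b_i}\ge b_i,$$

so $S\ge1+3a$.

The decreasing list $1,a,a,(a_i)$ has sum $S$. Its first three partial sums are therefore at most $0.4S$, $0.6S$ and $0.8S$. The fourth is at most $0.9S$, because the fourth and fifth entries coincide. Thus the list is majorized by $S\cdot(0.4,0.2,0.2,0.1,0.1,0,\dots)$.

The substitution $z=s(1+u)$ in (5) gives

$$\frac1\beta=\int_0^\infty\frac{du}{(1+u)(1+au)^2\prod_i(1+a_iu)}.$$

The denominator is at most $e^{Su}$, so $\beta\le S$. Karamata's inequality for the logarithm, followed by partial fractions, gives

$$\frac S\beta\le\int_0^\infty\frac{du}{(1+0.4u)(1+0.2u)^2(1+0.1u)^2}=160\Big(\frac{\log4}9-\frac7{48}\Big)=1.311\ldots<\frac43.\qquad■$$

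## 3. Analysis of the error

In this section, we first obtain an exact expression for $H-H_n$. We then use it to locate $H$ from $x_{\rm int}$.

### 3.1. Error relations

We introduce the functions

$$\psi(s)=s\,r(s)H(s),\qquad\psi_n(s)=s\,r(s)H_n(s),\qquad\Psi(s)=\beta(s)\psi(s)=\frac{sH(s)}{(1+s)L(s)^2},$$

and the positive measures $d\alpha=\psi\,d\mu_n$ and $d\gamma=\psi_n\,d\mu$.

**Lemma 3.** *The measures $\alpha$ and $\gamma$ have the same mass $M$. For $s>0$,*

$$H(s)-H_n(s)=\frac\varpi2H_n(s)B(s),\tag{6}$$

*where*

$$B(s)=(1-cs)\psi(s)+s\int\psi[s,\nu]\,d\mu_n(\nu)+\int\frac s{s+\nu}\,d\gamma(\nu).\tag{7}$$

**Proof.** Away from the points $\nu_k$, Lemma 1(b) allows us to write

$$B(s)=\psi(s)H_n(-s)-\int\frac s{s-\nu}\,d\alpha(\nu)+\int\frac s{s+\nu}\,d\gamma(\nu).\tag{8}$$

Define $\widetilde B$ by interchanging $(\psi,\mu_n,\alpha)$ and $(\psi_n,\mu,\gamma)$ in (7). On the imaginary axis, (8) and its analogue give

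$$B(s)+\widetilde B(-s)=\psi(s)H_n(-s)+\psi_n(-s)H(s).$$

On the other hand, $T_n(s)-T(s)=\frac\varpi2s\,(r(s)-r(-s))$. Multiplying this by $H(s)H_n(-s)$ and using Lemma 1(a), we get

$$\frac{H(s)}{H_n(s)}-\frac\varpi2B(s)=\frac{H_n(-s)}{H(-s)}+\frac\varpi2\widetilde B(-s),\qquad s\in i\mathbb R\setminus\{0\}.\tag{9}$$

The functions $B$ and $\widetilde B$ are analytic in the right half-plane and continuous up to the axis. Both tend to $0$ at the origin. For $\widetilde B$, this follows from $\psi_n'(z)=O(\log(1/|z|))$, which gives $\psi_n[s,\nu]=O(\log(1/|s|))$ uniformly in $\nu$. Both are bounded at infinity, since $\psi$ and $\psi_n$ are $O(s^{-3})$.

The two sides of (9) therefore define a bounded entire function, which equals $1$ at the origin. This proves (6). Letting $s\to\infty$ in (6) and (8) shows that the two masses agree. ■

**Lemma 4.** *On $[t_1,\infty)$, the function $v=(rH)^{-1/2}$ is increasing and convex, and*

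$$0\le-\psi[s,\nu]\le\frac{2\Psi(\min\{s,\nu\})}{s+\nu}.\tag{10}$$

*Moreover, $\Psi$ decreases on $[2t_1,\infty)$.*

**Proof.** By concavity, $h=sH'/H\le1-1/H<1$. So $v$ increases, because $\beta>1$. Also, $s\Psi'/\Psi=2-S+h<0$ for $s\ge2t_1$.

The inequality $\beta\ge\frac34S$ says precisely that $r^{-1/3}$ is convex. The function $(a,b)\mapsto a^{3/2}b^{-1/2}$ is jointly convex, increasing in $a$ and decreasing in $b$. Taking $a=r^{-1/3}$ and $b=H$, we see that $v$ is convex.

Next, $s\psi'/\psi=1-\beta+h$ is negative. Indeed, $h<0.7$ if $s\le1$, by Lemma 1(c), while $S\ge7/2$ and $\beta>2$ if $s\ge1$. Finally, $-z^2r'(z)$ decreases because $S>2$. Hence, for $t_1\le a<b$,

$$\psi(a)-\psi(b)\le aH(a)\big(r(a)-r(b)\big)\le\Psi(a)\,\frac{b-a}b,$$

which implies (10). ■

### 3.2. Location of the solution

The polynomial that interpolates $1/(s+\nu)$ at the nodes is $(1-L(-s)/L(\nu))/(s+\nu)$. Thus Lemma 1(b) gives

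$$x_{\rm int}(s)-H_n(s)=P_n(1-2s)\,\big(E-A(s)\big),\tag{11}$$

where

$$E=\int\frac{d\mu_n(\nu)}{L(\nu)}=x_{\rm int}(0)-1,\qquad A(s)=\int\frac s{s+\nu}\,\frac{d\mu_n(\nu)}{L(\nu)}.$$

We need lower bounds for $E$ and $A$, and the first atom of $\mu_n$ provides them. For $n\ge4$, the interlacing of the nodes and their values for $n=4$ give $t_1<0.07$ and $t_2<1/3$. We put $\delta=\varpi t_1/2$.

**Lemma 5.** *If $n\ge4$, then $E\ge0.45\,\delta$, and $A(yt_1)\ge0.45\,\delta\,\frac y{1+y}$ for $y\ge1$.*

**Proof.** Put

$$\xi=\frac{\nu_1}{t_1},\qquad a=\varpi w_1,\qquad \rho=\varpi\sum_{j\ge2}\frac{w_j\nu_1^2}{t_j^2-\nu_1^2}>0.$$

The equation $T_n(\nu_1)=0$ reads $a=(1+\rho)(1-\xi^{-2})$. Since $a\le0.07e$, we have $1<\xi<1.112$, and so $H_n(\nu_1)<1.311$.

From $t_j\ge3t_1$ for $j\ge2$, we obtain $\rho\le(1-a)\xi^2/(9-\xi^2)$. This means $9\rho\le(1+\rho-a)\xi^2=1+\rho$, so $\rho\le1/8$. Consequently,

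$$\frac a2\,\nu_1T_n'(\nu_1)=a\varpi\sum_j\frac{w_jt_j^2\nu_1^2}{(\nu_1^2-t_j^2)^2}\le\frac{(1+\rho)^2}{\xi^2}+\frac{9a\rho}{9-\xi^2}\le\frac{81}{8\xi^2(9-\xi^2)}.$$

By Lemma 2, $L(\nu_1)\le(1+\xi)(w_1/t_1)^{\xi/2}$, and hence $w_1/L(\nu_1)\ge t_1(3/2)^{2-\xi}/(1+\xi)$. Now (4) yields

$$\frac{m_1}{L(\nu_1)}\ge\frac{8\,\delta\,(1+\xi)}{81\cdot1.311}\cdot\frac{\xi^2(9-\xi^2)(3/2)^{2-\xi}}{(1+\xi)^2}.$$

The last fraction equals $3$ at $\xi=1$. On $[1,1.112]$, its logarithmic derivative exceeds $1.79-0.29-0.41-1>0$. Therefore $m_1/L(\nu_1)\ge0.225(1+\xi)\delta$. Both claims follow, since $(1+\xi)(1+y)\ge2(\xi+y)$. ■

**Theorem 6.** *Let $0<\varpi\le1$ and $n\ge4$. Then*

$$\|x_{\rm int}-H\|=x_{\rm int}(0)-1=\sum_{j=1}^n(-1)^{j-1}\sqrt{\frac{w_j(1-t_j)}{t_j}}\;(x_j-1),\tag{12}$$

*and the maximum of $|x_{\rm int}-H|$ on $[0,1]$ is attained only at $s=0$.*

**Proof.** The second equality is Lagrange's formula together with (5). The error at $0$ is $E$, so we must show that it is smaller on $(0,1]$.

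We have

$$(1+s)L(s)\ge(1+s/t_1)(1+3s)(1+s)^3,\qquad(1+3s)(1+s)^3\ge6s+12s^2\ge5sH(s).$$

Together with $\beta\ge15/8$ on the support of $\mu_n$, this gives

$$\Psi(s)\le\frac{t_1}{5(t_1+s)L(s)},\qquad M\le\frac8{75}A(t_1)\le\frac4{75}E.\tag{13}$$

First, let $0<s\le t_1$. By (11), $0\le x_{\rm int}(s)-H_n(s)<E$. By (8), $B(s)>0$. It therefore suffices to prove $H(s)-H_n(s)<E$.

Since $\psi(z)/z^2$ decreases, $s\psi[s,\nu]\le2\psi(\nu)$ for $\nu>s$. So (7) gives $B(s)\le\psi(s)+3M$. Also,

$$(1+y)^2R(yt_1)\ge(1+4y/3)^2\ge16y/3,$$

so (5) gives $sr(s)\le3t_1/16$. As $H(s),H_n(s)\le1.295$, Lemma 5 and (13) imply

$$H(s)-H_n(s)\le\frac3{16}(1.295)^2\delta+\frac32(1.295)M\le0.70E+0.11E<E.$$

Second, let $s=yt_1\in[t_1,1]$. Since $|P_n|\le1$ on $[-1,1]$, it suffices by (11) to prove $|H(s)-H_n(s)|<A(s)$. Here $\frac\varpi2H_n(s)<1.58$ and

$$H(s),\,H_n(s)\le1.155+0.14y\le0.9713\,(1+y/3).$$

Lemmas 2(b) and 5 then give

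$$\frac\varpi2H_n(s)\Psi(s)\le0.944\,\delta\,\frac y{(1+y)^2}\le\frac{2.1}{1+y}\,A(s).\tag{14}$$

By (7) and (10), $B(s)\le\psi(s)+M$. Hence

$$H(s)-H_n(s)\le\Big(\frac8{15}\cdot1.05+1.58\cdot\frac8{75}\Big)A(s)<0.73\,A(s).$$

In the other direction, (13) gives $\Psi(\nu)\le1/(10L(\nu))$ for $\nu\ge t_1$. So (7) and (10) imply

$$-B(s)\le cs\psi(s)+2\int\frac{s\,\Psi(\min\{s,\nu\})}{s+\nu}\,d\mu_n(\nu)\le2\Psi(s)\big(H_n(s)-1\big)+\frac{A(s)}5.$$

Since $H_n(s)-1\le0.155(1+y)$, we conclude from (14) that

$$H_n(s)-H(s)\le(4.2\cdot0.155+0.316)\,A(s)<0.97\,A(s).\qquad■$$

**Example 7.** Take $\varpi=1/4$ and $n=8$. The vector computed in [2, Table 2] is

$$(1.0101781,\ 1.0329569,\ 1.0547234,\ 1.0719797,\ 1.0844979,\ 1.0930361,\ 1.0984086,\ 1.1012071).$$

To six decimals, the coefficients in (12) are

$$1.580687,\ -0.991204,\ 0.710157,\ -0.512656,\ 0.353730,\ -0.220871,\ 0.112177,\ -0.032020.$$

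Thus $\|x_{\rm int}-H\|=0.00252\ldots$ This is the smallest possible radius of a closed ball that is centered at $x_{\rm int}$ and contains $H$. It is about $45$ times smaller than the radius of the existence ball centered at $1$.

## 4. Uniqueness of the crossing point

The equality of the masses in Lemma 3 also determines the sign of the error.

**Theorem 8.** *Let $0<\varpi\le1$ and $n\ge2$. There is a point $s_n\in(t_1,\infty)$ such that $H_n<H$ on $(0,s_n)$ and $H_n>H$ on $(s_n,\infty)$. In particular, $x_1<H(t_1)$, and the sequence $x_j-H(t_j)$ changes sign at most once.*

**Proof.** By (8), $B>0$ on $(0,t_1]$. By (8) and the equality of the masses,

$$\lim_{s\to\infty}s\Big(1-\frac{H(s)}{H_n(s)}\Big)=\Delta_n,\qquad\text{where}\quad\Delta_n=\frac\varpi2\int\nu\,d(\alpha+\gamma)(\nu)>0.\tag{15}$$

So $B$ is negative for large $s$. It remains to show that $W=B/\psi$ is strictly decreasing on $[t_1,\infty)$.

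Put $\phi(s)=s/\psi(s)=v(s)^2$. From (7),

$$W(s)=1-cs+\int d\mu_n-\int\phi[s,\nu]\,d\alpha(\nu)+\int\frac{\phi(s)}{s+\nu}\,d\gamma(\nu).$$

Fix $s\ge t_1$ and define

$$Q(d)=v'(s)^2-\Big(v'(s)-\frac{v(s)}d\Big)^2,\qquad Q^*=\sup_{d\ge s}Q(d).$$

Then

$$W'(s)=-c-\int\phi[s,s,\nu]\,d\alpha(\nu)+\int Q(s+\nu)\,d\gamma(\nu).$$

The last integral is strictly less than $MQ^*$, because $\gamma$ has a positive density on $(0,1)$. It therefore suffices to prove $\phi[s,s,\nu]\ge Q^*$ for $\nu\ge t_1$. By continuity, we may assume $\nu\ne s$.

Let $\ell(\nu)=v(s)+v'(s)(\nu-s)$. A direct calculation gives

$$\phi[s,s,\nu]=v'(s)^2+\frac{v(\nu)^2-\ell(\nu)^2}{(s-\nu)^2}=Q(s-\nu)+\frac{v(\nu)^2}{(s-\nu)^2}.$$

If $\ell(\nu)\ge0$, the convexity of $v$ and the first expression give $\phi[s,s,\nu]\ge v'(s)^2\ge Q^*$.

If $\ell(\nu)<0$, then $v(s)/v'(s)<s-\nu<s$, because $v$ increases. As $Q$ decreases on $[v(s)/v'(s),\infty)$, the second expression gives $\phi[s,s,\nu]\ge Q(s-\nu)\ge Q^*$. ■

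## 5. Asymptotic behavior

We use the standard notation for Bessel functions. Let $z_1<z_2<\cdots$ be the positive zeros of $J_0$, and put

$$\kappa(u)=\frac{K_0(u)}{I_0(u)}=\int_u^\infty\frac{dz}{zI_0(z)^2}.$$

The constants that appear are

$$C_1=\frac12\sum_{k\ge1}\frac1{I_0(z_k)J_1(z_k)^2}\approx0.715,\qquad C_2=\frac1{32}\sum_{k\ge1}\frac{z_k^4\,\kappa(z_k)}{J_1(z_k)^2}+\frac1{64}\int_0^\infty u^5\kappa(u)\,du\approx0.18.$$

In this section, $\varpi$ is fixed and $C$ denotes constants independent of $n$.

We need three classical facts [12, Theorems 6.21.2, 3.41.1 and 8.1.1]:

- $t_j=\sin^2(\theta_j/2)$, with $(j-\frac12)\pi\le(n+\frac12)\theta_j\le j\pi$.
- $w_1+\dots+w_j<t_{j+1}$ for $j<n$.
- $L(u^2/4n^2)\to I_0(u)$, locally uniformly in $\mathbb C$.

The first two give $t_{j+1}\le16t_j$ and $\sigma_n([0,y])\le16y$. The third, with (5), gives $4n^2t_k\to z_k^2$ and $n^2w_k\to J_1(z_k)^{-2}$ for each $k$. In addition, (3), Lemma 1(c) and $r>0$ imply

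$$0\le H_n(s)-1\le Cs\log(1+1/s),\qquad0<s\le1.\tag{16}$$

**Lemma 9.** *Let $f_n$ be continuous functions with $f_n\to f$ locally uniformly on $(0,\infty)$ and $|f_n(u)|\le C(1+u)^{-3}$. Then*

$$n^2\!\int f_n(2n\sqrt\nu)\,d\mu_n(\nu)\to\frac\varpi2\sum_{k\ge1}\frac{f(z_k)}{J_1(z_k)^2},\qquad n^2\!\int f_n(2n\sqrt\nu)\,d\mu(\nu)\to\frac\varpi4\int_0^\infty uf(u)\,du.$$

**Proof.** The bound on $\sigma_n$ gives $1-T_n(iy)\le8\pi y$ for $y>0$. By Lemma 1,

$$\tfrac12\mu_n((0,y])\le\operatorname{Re}H_n(iy)-1\le T_n(iy)^{-1/2}-1.$$

So $\mu_n((0,y])\le Cy$ for small $y$. For the remaining $y$, the same bound follows from $\frac12\mu_n((0,y])\le H_n(y)-1$ and Lemma 1(c). It also holds for $\mu$. The tails of both integrals are thus uniformly small, and the second limit follows from (4).

Now fix $k$ and a small $\varepsilon>0$. On the circle $|s-t_k|=\varepsilon t_k$, for large $n$,

$$|1-T_n(s)|\le C\big(1-T_n(it_k)\big)=O(n^{-2}).$$

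The circle encloses one pole of $T_n$, and hence one zero. This zero is $\nu_k$, because $T_n$ changes sign on $(t_k,(1+\varepsilon)t_k)$. Thus $\nu_k/t_k\to1$. Using $1/T_n=1+(1-T_n)+O(n^{-4})$ on the circle, we get

$$m_kH_n(\nu_k)=\frac1{2\pi i}\oint\frac{ds}{sT_n(s)}=\frac\varpi2w_k+O(n^{-4}).$$

Together with (16), this proves the first limit. ■

**Theorem 10.** *Fix $0<\varpi\le1$. As $n\to\infty$, the following items hold.*

(a) *$\|x_{\rm int}-H\|\sim C_1\varpi\,n^{-2}$.*

(b) *$n^2\big(H(s)-H_n(s)\big)=\frac\varpi4u^2\kappa(u)+o(1)$ uniformly for $0<s\le1$, where $u=2n\sqrt s$.*

(c) *$H_n(s)-H(s)\sim C_2\,\varpi^2\,\dfrac{H(s)}s\,n^{-6}$ for each fixed $s>0$.*

(d) *$s_n\sim(\log n)^2/(4n^2)$, and the number of indices with $x_j<H(t_j)$ is asymptotic to $(\log n)/\pi$.*

**Proof.** The polynomial $L(u^2/4n^2)$ has nonnegative coefficients, which converge to those of $I_0$. So, for each fixed $i\ge1$ and all large $n$, it is at least $1+c_iu^{2i}$ with $c_i>0$. By (5),

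$$n^2\psi(u^2/4n^2)\to\tfrac12u^2\kappa(u)$$

uniformly for $u>0$, and the same holds for $\psi_n$. These two rescaled functions and $n^2\Psi(u^2/4n^2)$ are $O((1+u)^{-i})$ for every fixed $i$, uniformly for large $n$.

Item (a) now follows from Theorem 6 and Lemma 9 applied to $1/L$. Lemma 9 also gives

$$M=O(n^{-4}),\qquad\Delta_n\sim C_2\varpi^2n^{-6}.\tag{17}$$

Moreover, the part of the integral in (15) over $\nu>y$ is $o(n^{-6})$ whenever $n^2y\to\infty$.

Suppose that $s$ is bounded and $n^2s\to\infty$. Split the first integral in (7) at $\nu=s/4$, and apply Lemma 4 to the part with $\nu>s/4$. Using the equality of the masses, we obtain

$$B(s)=\psi(s)-\int_{\nu\le s/4}\frac{\nu\,d\alpha}{s-\nu}-\int\frac{\nu\,d\gamma}{s+\nu}+\int_{\nu>s/4}d\alpha+O\big(\Psi(s/4)(H_n(s)-1)\big).$$

The third integral is at most $\frac4s\int_{\nu>s/4}\nu\,d\alpha=o(n^{-6}/s)$. Therefore

$$\frac\varpi2B(s)=\frac\varpi2\psi(s)-(1+o(1))\frac{\Delta_n}s+O\big(\Psi(s/4)(H_n(s)-1)\big).\tag{18}$$

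For fixed $s$, the first and last terms are exponentially small, since $L(z)\ge(1+z)^n$. With (6) and (17), this proves (c).

For $1/n\le s\le1$, (18) shows that both $n^2(H-H_n)$ and $u^2\kappa(u)$ are $o(1)$. For $s\le1/n$, we use

$$(s+\nu)\,|\psi[s,\nu]|\le3\sup_{z>0}\big(\psi(z)+z|\psi'(z)|\big)=O(n^{-2}),$$

where the last bound comes from $z|\psi'|\le2\psi+\Psi$. Then (7) gives $|B(s)-\psi(s)|\le Cn^{-2}(H_n(s)-1)+M$, which is $o(n^{-2})$ by (16) and (17). This proves (b).

Finally, take $s=(\lambda\log n)^2/(4n^2)$ with $\lambda>0$ fixed. Laplace's integral

$$L(s)=\frac1\pi\int_0^\pi\big(1+2s+2\sqrt{s(1+s)}\cos\theta\big)^n\,d\theta$$

gives $L(s)=n^{\lambda+o(1)}$. Also, $15/8\le\beta(s)\le S(s)\le2+2n(n+1)s=n^{o(1)}$. Hence the first two terms on the right of (18) have sizes $n^{-2-2\lambda+o(1)}$ and $n^{-4+o(1)}$, and the last is at most $n^{-4-\lambda+o(1)}$.

Thus, for large $n$, $B(s)>0$ if $\lambda<1$ and $B(s)<0$ if $\lambda>1$. Theorem 8 and the bounds for $\theta_j$ give (d). ■

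**Example 11.** In the conservative case $\varpi=1$, we have $H(s)=\sqrt3\,(s+q)+o(1)$ as $s\to\infty$, where $q=0.710446\ldots$ is the extrapolation length of the Milne problem [1,4]. The corresponding constant for $H_n$ is its double-Gauss approximation $q_n=\sum_jt_j-\sum_k\nu_k$. By (15), $q_n-q=\Delta_n$. Consequently,

$$q_n>q\quad\text{for every }n\ge2,\qquad q_n-q\sim C_2\,n^{-6}.$$

For instance, $q_2=0.71132\ldots$ and $q_3=0.71056\ldots$

## 6. Conclusions

For the least positive solutions of (1) and (2), with any albedo in $(0,1]$ and at least four nodes, the smallest ball centered at the interpolating polynomial that contains $H$ has the computable radius $x_{\rm int}(0)-1$. The restriction $n\ge4$ comes from the estimates of Section 3.2, and we have not decided the identity for $n=2,3$.

For every $n\ge2$, the Nyström error changes sign exactly once on $(0,\infty)$. For fixed albedo and large $n$, the discrete solution is too small at about $(\log n)/\pi$ initial nodes and too large beyond the crossing point. Polynomial interpolation has uniform error of order $n^{-2}$, whereas the extension (3), built from the same data, has error of order $n^{-6}$ at each fixed $s>0$.

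## References

[1] S. Chandrasekhar, Radiative Transfer, Dover, New York, 1960.

[2] J.A. Ezquerro, M.A. Hernández-Verón, Á.A. Magreñán, On global convergence for an efficient third-order iterative process, J. Comput. Appl. Math. 404 (2022) 113417.

[3] J.B. Sykes, Approximate integration of the equation of transfer, Mon. Not. R. Astron. Soc. 111 (1951) 377–386.

[4] I.W. Busbridge, The Mathematics of Radiative Transfer, Cambridge University Press, Cambridge, 1960.

[5] P.M. Anselone, Convergence of the Wick–Chandrasekhar approximation technique in radiative transfer, Astrophys. J. 128 (1958) 124–129.

[6] J. Pitkäranta, L.R. Scott, Error estimates for the combined spatial and angular approximations of the transport equation for slab geometry, SIAM J. Numer. Anal. 20 (1983) 922–950.

[7] K. Kawabata, S.S. Limaye, Rational approximation formula for Chandrasekhar's H-function for isotropic scattering, arXiv:1010.4839.

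[8] K. Kawabata, 15-digit accuracy calculations of Chandrasekhar's H-function for isotropic scattering by means of the double exponential formula, arXiv:1611.10197.

[9] A. Sidi, Asymptotic expansions of Gauss–Legendre quadrature rules for integrals with endpoint singularities, Math. Comp. 78 (2009) 241–253.

[10] L.C.G. Rogers, Wiener–Hopf factorization of diffusions and Lévy processes, Proc. London Math. Soc. 47 (1983) 177–191.

[11] R.L. Schilling, R. Song, Z. Vondraček, Bernstein Functions: Theory and Applications, second ed., De Gruyter, Berlin, 2012.

[12] G. Szegő, Orthogonal Polynomials, fourth ed., American Mathematical Society, Providence, 1975.
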